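\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}

\title{The Exact Worst-Case Penalty of Source--Channel Separation in ISAC with Source--State Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In integrated sensing and communication (ISAC), separate source and channel coding is optimal for a source that is independent of the channel state, and it can be suboptimal for a correlated one. We ask how many bits a given correlation can cost, in the finite-alphabet model of Peng and Wu with equal source and channel blocklengths. Let $T$ be the minimal sufficient statistic of the source for the state $S$. We fix the law of $(T,S)$, assume that $S$ contains an independent fair bit, and take the worst case over all sources with this statistic and all channels, distortion measures, and budgets. The worst-case rate penalty of Wyner--Ziv coding followed by Cover--Chiang coding is exactly $H(T|S)+\Lambda$, where $\Lambda\le H(T|S)$ is an explicit single-letter quantity. Three other worst cases all equal $H(T|S)$: the penalty of general modular codes, the penalty of not using the feedback for communication, and the looseness of the known converse. The penalty of the feedback-assisted inner bound lies between $\frac12H(T|S,S')$ and $H(T|S)$, where $S'$ is a conditionally independent copy of $S$ given $T$. Each of the five quantities vanishes if and only if the source--state mutual information equals the G\'acs--K\"orner common information.
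\end{abstract}

\section{Introduction}
An ISAC transmitter uses one waveform both to deliver data and to estimate the channel state from echoes. For messages that are independent of the state, the resulting capacity--distortion tradeoff is known \cite{kobayashi,ahmadipour}. Peng and Wu \cite{pengwu} replaced the message by a source with a fidelity criterion. They proved that separate source and channel coding (SSCC) is optimal if the source is independent of the state. For correlated pairs they gave two inner bounds, an outer bound, and an example in which joint source--channel coding (JSCC) is strictly better.

Related questions have been studied without sensing. Merhav and Shamai \cite{merhavshamai} proved separation for a Wyner--Ziv source and an independent Gel'fand--Pinsker channel. Cuff and Schieler \cite{cuffschieler} showed that hybrid codes are needed when the channel input must be coordinated with the source. Le Treust \cite{letreust} treated correlated source and state and solved several cases, including perfect channels and lossless decoding. Feedback can help to convey a state \cite{brosslapidoth}. The losses in the two halves of a separated system have also been studied. Zamir \cite{zamir} bounded the Wyner--Ziv rate loss for difference distortion measures. Cohen and Zamir \cite{cohenzamir} showed that the dirty-paper loss can be arbitrarily large. Jafar \cite{jafar} bounded the capacity gained by revealing the transmitter's state information to the receiver by its conditional entropy.

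These results do not determine how the loss of separation depends on the source--state law. We therefore ask: 1) \textit{For which correlations does separation remain optimal for every ISAC channel?} 2) \textit{For the other correlations, exactly how many bits can it lose?}

The answers depend on the minimal sufficient statistic $T$ of the source for the state $S$. Our worst cases range over all finite-alphabet systems with a given law $P_{TS}$, and our lower bounds assume that $S$ contains an independent fair bit. We obtain the following results.
\begin{itemize}
\item We give a single-letter formula for the worst-case penalty of Wyner--Ziv coding followed by Cover--Chiang coding. It lies between $H(T|S)$ and $2H(T|S)$, and neither constant can be improved. This scheme is optimal for all channels exactly when $H(T|S)=0$.
\item We show that the worst-case penalty is exactly $H(T|S)$ for general modular codes, whose input may be correlated with the source through the source-coding index. The same number is the largest value that the echo can have for communication, and the largest error of the converse in \cite{pengwu}.
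\item We bound the penalty of the feedback-assisted scheme of \cite{pengwu} from both sides. It is positive exactly when $H(T|S)>0$. We do not determine its exact value.
\end{itemize}
The quantity $H(T|S)$ is known as a cryptographic monotone \cite{wolf} and as the necessary conditional entropy \cite{cpc}. Our upper bounds are short genie arguments in the manner of \cite{jafar}. The main work is to construct systems that attain them.

\emph{Paper organization and notations:} Sections~\ref{sec:model} and~\ref{sec:bench} define the model and the penalties. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates them, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices. Alphabets are finite, logarithms are binary, $H_b$ is the binary entropy function, and $[1:N]=\{1,\dots,N\}$.

\section{System Model}\label{sec:model}
We use Case~2 of \cite{pengwu}. The pairs $(U_i,S_i)$, $i\in[1:n]$, are i.i.d.\ with law $P_{US}$, and letters of probability zero are deleted. The transmitter sends $X_i=x_i(U^n,Z^{i-1})$ over a memoryless channel $P_{YZ|XS}$, where $Z_i$ is the echo. The receiver forms $\hat U^n$ from $(Y^n,S^n)$. The transmitter forms $\hat S^n$ from $(U^n,X^n,Z^n)$.

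A \emph{system} consists of $P_{US}$, the channel, bounded distortion measures $d_u$ and $d_s$, an input cost $b$, and budgets $(D_u,D_s,B)$. It is \emph{achievable} if, for some sequence of codes, the expected per-letter averages of $d_u(U_i,\hat U_i)$, $d_s(S_i,\hat S_i)$, and $b(X_i)$ have limits superior at most $D_u$, $D_s$, and $B$. By a diagonal argument, the set of achievable budgets is closed.

\begin{Definition}
Let $T=t(U)\in\mathcal T=[1:k]$ label the distinct distributions $P_{S|U=u}$. The law $P_{TS}$ is the \emph{core} of the system.
\end{Definition}

Thus $U-T-S$ is a Markov chain, and the distributions $P_{S|T=t}$ are distinct. A source with a given core consists of $T$ and an arbitrary payload that says nothing further about $S$.

We fix a core throughout and assume that
\begin{equation}
S=(S_0,K),\quad K\text{ a fair bit independent of }(T,S_0).\label{eq:K}
\end{equation}
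The example in \cite{pengwu} has this form. The bit $K$ ensures that there is always something to sense. Adjoining it to a state changes none of the information quantities in our formulas, and the upper bounds do not use it.

\section{Coding Benchmarks}\label{sec:bench}
\subsection{Known Bounds}
Define the sensing cost
\[
c(u,x):=\sum_z\min_{\hat s}\sum_sP_{S|U}(s|u)P_{Z|XS}(z|x,s)d_s(s,\hat s).
\]
For any encoder, the least sensing distortion is $\frac1n\sum_i\E c(U_i,X_i)$ \cite[Lemma~1]{pengwu}. Let $\mathcal Q$ be the set of $P_{X|U}$ with $\E c(U,X)\le D_s$ and $\E b(X)\le B$. The Wyner--Ziv rate \cite{wynerziv} and the Cover--Chiang capacity \cite{coverchiang} are
\begin{align*}
R_{U|S}(D_u)&:=\min I(U;Q|S),\\
C_{\rm cc}&:=\max\,[I(A;Y,S)-I(A;U)].
\end{align*}
The minimum is over $Q-U-S$ and maps $\phi$ with $\E d_u(U,\phi(Q,S))\le D_u$. The maximum is over laws $P_{US}P_{AX|U}P_{YZ|XS}$ with $P_{X|U}\in\mathcal Q$.

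We use three results of \cite{pengwu}. By its Theorem~2, a system is achievable if
\begin{equation}
R_{U|S}(D_u)\le C_{\rm cc}.\label{eq:cc}
\end{equation}
By its Theorem~3, a system is achievable if
\begin{equation}
I(U,X,Z;\widetilde V|A,Y,S)\le I(A;Y,S)-I(A;U)\label{eq:fb}
\end{equation}
for some law $P_{US}P_{AX|U}P_{YZ|XS}P_{\widetilde V|UAXZ}$ with $P_{X|U}\in\mathcal Q$ and some $\hat U=\phi(A,\widetilde V,Y,S)$ of distortion at most $D_u$. By its Theorem~4, every achievable system satisfies
\begin{equation}
\begin{aligned}
I(U;\overline V|Y,S)&\le I(X;Y|U,S),\\
I(U,Z;\overline V|Y,S)&\le I(X;Y,Z|U,S)
\end{aligned}\label{eq:out}
\end{equation}
for some law $P_{US}P_{X|U}P_{YZ|XS}P_{\overline V|UXZ}$ with $P_{X|U}\in\mathcal Q$ and some $\hat U=\phi(\overline V,Y,S)$ of distortion at most $D_u$.

\subsection{Rate Penalties}
For a given system, put $G_{\rm cc}:=R_{U|S}(D_u)-C_{\rm cc}$. Let $G_{\rm fb}$ be the infimum of the left side of \eqref{eq:fb} minus its right side, over the laws and reconstructions allowed there.

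To compare classes of codes, we add a noiseless \emph{link} of rate $R\ge0$. It delivers to the receiver a message $W_0$ of at most $nR$ bits, computed from $(U^n,Z^n)$. We consider two classes.
\begin{itemize}
\item A code sequence is \emph{modular} if its maps for $X_i$ and $W_0$ depend on $U^n$ only through an index $W=w(U^n)$ that the receiver can recover with vanishing error probability. Feedback is allowed, and $X_i$ may be correlated with $U_i$. Such architectures are expressly left outside the SSCC benchmark of \cite{pengwu}.
\item A code is \emph{open-loop} if $X^n$ and $W_0$ are functions of $U^n$. It may be any joint code, but it uses the echo only for sensing.
\end{itemize}
Let $G_{\rm mod}$, $G_{\rm ol}$, and $G_{\rm all}$ be the infimal link rates at which modular, open-loop, and arbitrary codes meet the three budgets.

\begin{Definition}
The penalties $\Pi_{\rm cc}$, $\Pi_{\rm fb}$, $\Pi_{\rm mod}$, and $\Pi_{\rm ol}$ are the suprema of $G_{\rm cc}$, $G_{\rm fb}$, $G_{\rm mod}$, and $G_{\rm ol}$ over all systems with core $P_{TS}$ that are achievable without a link. The penalty $\Pi_{\rm out}$ is the supremum of $G_{\rm all}$ over all systems with core $P_{TS}$ that satisfy \eqref{eq:out}.
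\end{Definition}

\section{Main Results}\label{sec:main}
\subsection{Separate Coding: An Exact Formula}
Given a kernel $P_{V|TS}$, let $P_{V|T}$ be its induced marginal kernel. Let $V'$ be drawn from $T$ alone through $P_{V|T}$, so that $V'-T-S$. Define
\begin{equation}
\Lambda:=\sup_{P_{V|TS}}\bigl[I(T;V'|S)-I(T;V|S)\bigr].\label{eq:Lambda}
\end{equation}
The first term is the rate of a common reconstruction in the sense of Steinberg \cite{steinberg}. The second is the rate available to an encoder that sees $S$. Let $S'$ be a conditionally independent copy of $S$ given $T$.

\begin{lemma}\label{lem:Lambda}
The supremum in \eqref{eq:Lambda} is attained with $|\mathcal V|\le|\mathcal T||\mathcal S|$ by a kernel that does not depend on $K$. Moreover,
\[
I(T;S'|S)\le\Lambda\le\min\{H(T|S),I(T;S)\}.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Penalty of separation]\label{thm:cc}
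For every core satisfying \eqref{eq:K},
\[
\Pi_{\rm cc}=H(T|S)+\Lambda.
\]
In addition, for each individual $P_{US}$ with this core, some achievable system with that pair, Hamming source distortion, and $D_u=0$ has $G_{\rm cc}\ge H(T|S)$.
\end{theorem}
\begin{proof}[Outline]
The channel code loses at most $H(T|S)$, and the source code loses at most $\Lambda$. We build one system in which both losses occur in full. Its sensing budget forces the input to depend on $T$. Its channel hides $T$ when used uncoded, but discloses $T$ when a codeword is decoded. Its source carries an independent key for each value of $V$, so a Wyner--Ziv decoder cannot afford to choose $V$ after seeing $S$. Appendices~\ref{app:upper}--\ref{app:cc} give the details.
\end{proof}

\subsection{Modular Codes, Feedback, and the Converse}
Allowing correlation through the source-coding index removes the term $\Lambda$ but leaves $H(T|S)$.

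\begin{theorem}[Three equal penalties]\label{thm:three}
For every core satisfying \eqref{eq:K},
\[
\Pi_{\rm mod}=\Pi_{\rm ol}=\Pi_{\rm out}=H(T|S).
\]
\end{theorem}
\begin{proof}[Outline]
Sending $T^n$ over the link restores separation, which gives the upper bounds. The main difficulty is the lower bound on $\Pi_{\rm ol}$, which must hold for open-loop joint codes of every blocklength. We define the distortion by a graph of large girth and draw two source sequences from the receiver's posterior. Each position at which their values of $T$ differ requires $\log q$ bits of conditional entropy between them, where $q$ is a large alphabet size. The girth permits only about half as much. Hence the receiver learns almost all of $T^n$, and the link must pay for it. Appendices~\ref{app:upper} and~\ref{app:three} give the details.
\end{proof}

\subsection{The Feedback-Assisted Bound and a Dichotomy}
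\begin{theorem}[Penalty of the feedback-assisted scheme]\label{thm:fb}
For every core satisfying \eqref{eq:K},
\[
\tfrac12H(T|S,S')\le\Pi_{\rm fb}\le H(T|S).
\]
\end{theorem}
\begin{proof}[Outline]
The channel pads its input strings with random digits, and $T$ determines where the padding begins. Every single-letter scheme discloses $T$. A better code pairs positions that have the same $T$ and exchanges halves of their payloads. The receiver learns the pairing but does not need the common value. Appendices~\ref{app:upper} and~\ref{app:fb} give the details.
\end{proof}

The G\'acs--K\"orner common information $C_{\rm GK}(U;S)$ is the largest entropy of a random variable that is both a function of $U$ and a function of $S$ \cite{gk}.

\begin{corollary}\label{cor}
Let $P_{US}$ have a core satisfying \eqref{eq:K}.
\begin{enumerate}
\item If $I(U;S)=C_{\rm GK}(U;S)$, all five penalties vanish. Each of \eqref{eq:cc}, \eqref{eq:fb}, and \eqref{eq:out} then characterizes achievability for every system with this core.
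\item Otherwise all five penalties are positive, and \eqref{eq:cc} fails for some achievable system with the pair $P_{US}$ itself.
\end{enumerate}
\end{corollary}
\begin{proof}
If $H(T|S)=0$, then $T$ is a common function and $I(U;S)=H(T)\le C_{\rm GK}\le I(U;S)$. Conversely, suppose a common function $C$ has $H(C)=I(U;S)$. Then $I(U;S|C)=0$, so $T$ is a function of $C$ and hence of $S$. The two cases are therefore $H(T|S)=0$ and $H(T|S)>0$.

In the first case $\Lambda=0$, and Appendix~\ref{app:upper} shows that \eqref{eq:out} implies both \eqref{eq:cc} and \eqref{eq:fb}. In the second case some $s$ is possible under two values of $T$. So is the pair $(s,s)$, and thus $H(T|S,S')>0$. Theorems~\ref{thm:cc}--\ref{thm:fb} give the remaining claims.
\end{proof}

\section{Numerical Example}\label{sec:ex}
Let $S_0$ be $T$ erased with probability $e\in(0,1)$, and let $E$ be the erasure indicator. Then $H(T|S)=eH(T)$ and $H(T|S,S')=e^2H(T)$. For a kernel that does not depend on $K$, the objective in \eqref{eq:Lambda} is
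\[
e\,[H(T|V,E=1)-H(T|V)].
\]
Since $H(T|V)\ge eH(T|V,E=1)$, this is at most $e(1-e)H(T)$, which equals the lower bound in Lemma~\ref{lem:Lambda}. Therefore
\begin{gather*}
\Pi_{\rm cc}=e(2-e)H(T),\qquad \Pi_{\rm fb}\ge\tfrac12e^2H(T),\\
\Pi_{\rm mod}=\Pi_{\rm ol}=\Pi_{\rm out}=eH(T).
\end{gather*}
The ratio $\Pi_{\rm cc}/H(T|S)=2-e$ takes every value in $(1,2)$.

The example also shows that weak correlation gives no protection in the worst case. For a fair bit $T$ and $e=0.99$, we have $I(U;S)=0.01$, but $\Pi_{\rm cc}=0.9999$ and $\Pi_{\rm fb}>0.49$. At $e=1$ the sufficient statistic becomes constant, and every penalty drops to zero.

The example in \cite{pengwu} has a Bernoulli$(0.1)$ source observed through a binary symmetric channel with crossover probability $1/4$. For this core, $H(T|S)\approx0.3990$, $H(T|S,S')\approx0.3371$, and $I(T;S)\approx0.0700$. Hence $0.460\le\Pi_{\rm cc}\le0.469$ and $\Pi_{\rm fb}\ge0.168$.

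\section{Conclusion}\label{sec:concl}
For states containing an independent fair bit, we determined the worst-case penalties of separate, modular, and open-loop coding, and the worst-case error of the converse in \cite{pengwu}. Separation in the sense of \eqref{eq:cc} is optimal for all channels exactly when all of the source--state mutual information is common information. The extremal systems use large alphabets and the smallest feasible sensing budget, so a particular channel may lose much less. The exact value of $\Pi_{\rm fb}$ remains open.

\appendices
\section{Proof of Lemma~\ref{lem:Lambda} and of the Upper Bounds}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:Lambda}}
The objective equals $H(T|V,S)-H(T|V',S)$. This is the average over $v$ of the continuous function
\[
P\mapsto H_P(T|S)-H_{P^{(1)}P_{S|T}}(T|S)
\]
at $P=P_{TS|V=v}$, where $P^{(1)}$ is the first marginal of $P$. The support lemma \cite[App.~C]{elgamal} gives the cardinality bound, and compactness gives attainment. Averaging the kernel over $K$ preserves $P_{V|T}$ and does not decrease $H(T|V,S)$.

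The choice $V=S$ gives the lower bound. The objective is at most $H(T|V,S)\le H(T|S)$. Since $H(T|V,S)\le H(T|V)=H(T|V')$, it is also at most $I(T;S|V')\le I(T;S)$.

\subsection{Two Consequences of the Converse}
In the rest of this appendix we assume only \eqref{eq:out}, which every achievable system satisfies. Adding $I(U;Y|S)$ to its first inequality gives $I(U;\overline V,Y|S)\le I(X;Y|S)$. In particular,
\begin{equation}
I(U;\hat U|S)\le I(X;Y|S).\label{eq:a}
\end{equation}
Using $U-T-S$ in the first step and $T-(X,S)-Y$ in the last, we also get
\begin{align}
I(U;\hat U|T)&\le I(U;\hat U|T,S)\nonumber\\
&\le I(U;\overline V,Y|S)-I(T;\overline V,Y|S)\nonumber\\
&\le I(X;Y|S)-I(T;Y|S)\nonumber\\
&=I(X;Y|T,S).\label{eq:b}
\end{align}

Now draw $X$ from $T$ through $P_{X|T}$. This preserves $P_{TSXY}$. It also preserves both input constraints, because $c(u,x)$ depends on $u$ only through $t(u)$. For $A=(T,X)$,
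\begin{equation}
I(A;Y,S)-I(A;U)=I(X;Y|S)-H(T|S).\label{eq:c}
\end{equation}
Let $V'$ be drawn from $U$ alone through $P_{\hat U|U}$. It has the same distortion as $\hat U$, and $P_{V'|T}=P_{\hat U|T}$.

\subsection{Bounds on $G_{\rm cc}$ and $G_{\rm fb}$}
Since $(U,V')-T-S$, applying \eqref{eq:Lambda} to the kernel $P_{\hat U|TS}$ gives
\begin{align*}
R_{U|S}(D_u)&\le I(U;V'|S)=I(T;V'|S)+I(U;\hat U|T)\\
&\le\Lambda+I(T;\hat U|S)+I(U;\hat U|T,S)\\
&=\Lambda+I(U;\hat U|S).
\end{align*}
With \eqref{eq:a} and \eqref{eq:c}, this proves $G_{\rm cc}\le H(T|S)+\Lambda$.

Next take $\widetilde V=V'$ in \eqref{eq:fb}. The left side is at most $H(V'|T)-H(V'|U)=I(U;\hat U|T)$, which is at most $I(X;Y|S)$ by \eqref{eq:b}. By \eqref{eq:c}, this law violates \eqref{eq:fb} by at most $H(T|S)$.

\subsection{Bounds on the Link Rates}
Fix $\epsilon>0$. Send a Slepian--Wolf index of $T^n$ over the link at rate $H(T|S)+\epsilon$. The receiver recovers $T^n$ with the help of $S^n$. Describe $U^n$ by a conditional rate--distortion code given $T^n$, of rate $I(U;\hat U|T)+\epsilon$ \cite[Chs.~10, 11]{elgamal}.

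The positions with $T_i=t$ form a memoryless channel from $X$ to $(Y,S)$ with law $P_{S|T}(s|t)P_{Y|XS}(y|x,s)$. Given $T^n$, the noise of these channels is independent of $U^n$. On the $t$th channel, use a code of vanishing maximal error whose constant composition tends to $P_{X|T=t}$. Together these codes meet both input constraints asymptotically and carry rate $\max\{0,I(X;Y|T,S)-\epsilon\}$.

By \eqref{eq:b}, at most $2\epsilon$ bits per letter of the description remain. Send them over the link. The resulting code is open-loop. It is also modular, with $W$ consisting of $T^n$ and the description. Hence $G_{\rm mod}$, $G_{\rm ol}$, and $G_{\rm all}$ are at most $H(T|S)$.

\section{Components of the Extremal Systems}\label{app:blocks}
In every construction, $Y$ is generated from $X$ alone, $d_u$ takes values in $\{0,1\}$, and $D_u=0$. A reconstruction is \emph{correct} if $d_u=0$. Put
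\[
\psi(p):=\max_{0\le p'\le\min\{p,1\}}[H_b(p')+p'\log k].
\]
This function is continuous, concave, and nondecreasing, with $\psi(0)=0$. By Fano's inequality, an observation from which $T$ can be guessed with error probability at most $p$ leaves conditional entropy at most $\psi(p)$.

\subsection{Forcing a Label into the Input}
Every input will contain a \emph{label} $\tau\in\mathcal T$. The next lemma implements Brier's scoring rule \cite{brier} as a sensing task.

\begin{lemma}\label{lem:force}
There are an echo $Z$ containing $(Y,S_0)$, a distortion measure $d_s$, and a budget $D_s$ with the following properties. A single-letter law meets the sensing constraint if and only if $\tau=T$ almost surely. A sequence of encoders can meet it if and only if $\frac1n\sum_i\Pr\{\tau_i\ne T_i\}\to0$.
\end{lemma}
\begin{proof}
Let $p_t$ be the vector $P_{S_0|T=t}$, and let $\mathbf e_{s_0}$ be the unit vector at $s_0$. Put $Z=(Y,S_0,\widetilde K)$, where $\widetilde K$ is $K$ erased with probability $\frac12\|\mathbf e_{S_0}-p_\tau\|_2^2\in[0,1]$. Let $d_s$ be the Hamming distortion on $K$. An erasure costs $1/2$, so for $t=t(u)$,
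\[
c(u,x)=\tfrac14\bigl(1-\|p_t\|_2^2+\|p_t-p_\tau\|_2^2\bigr).
\]
Take $D_s=\frac14\E[1-\|p_T\|_2^2]$. Both claims follow because the vectors $p_t$ are distinct.
\end{proof}

All systems below use this sensing task. A system may also contain a \emph{pipe of rate $r$}. This is a noiseless component $X_0\in\{0,\dots,N_0\}$ of the channel itself, with $b(x)=\mathbf 1\{x_0\ne0\}$. We choose $N_0$ and $B$ so that the largest feasible $H(X_0)$ is $r$, which is possible for every $r\ge0$. When $r=\log N$ for an integer $N$, we use $N$ letters and no cost constraint.

\subsection{The Line Channel}
Let $q>k$ be prime, and regard $\mathcal T$ as a subset of the field $\mathbb F_q$. The input is $X=(\tau,\xi,X_0)$, where $\xi\in\mathbb F_q$ and $X_0$ enters a pipe of rate $r$. The output is $Y=(L,X_0)$, where $L$ is the affine function
\[
L(t)=\xi+\beta(t-\tau)
\]
with an independent uniform slope $\beta\in\mathbb F_q$. Thus $L$ is a random line through the point $(\tau,\xi)$. There are $q^2$ lines, so
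\begin{equation}
I(X;Y|S)\le\log q+r.\label{eq:line}
\end{equation}

The next lemma says that decoding an auxiliary discloses $T$. A related mechanism underlies \cite{cohenzamir}.

\begin{lemma}\label{lem:line}
On the line channel, every law $P_{TS}P_{AX|T}P_{Y|X}$ with $H(X_0)\le r$ and $\Pr\{\tau\ne T\}\le\alpha$ satisfies
\[
I(A;Y,S)-I(A;T)\le\log q+r-H(T|S)+\psi(\alpha+k/q).
\]
\end{lemma}
\begin{proof}
By functional representation \cite[App.~B]{elgamal}, $X$ is a function of $(A,T,\Theta)$ for some $\Theta$ independent of $(A,T)$. Adjoining $\Theta$ to $A$ does not decrease the left side, so assume $X=f(A,T)$. The left side equals
\[
I(A,T;Y,S)-H(T)+H(T|A,Y,S),
\]
and $I(A,T;Y,S)\le I(T;S)+I(X;Y|S)$.

Call $t$ consistent if $f(A,t)$ has label $t$ and its point lies on $L$. If $\tau=T$, then $T$ is consistent. In that case, for each $t\ne T$, the value $L(t)$ is uniform given $(A,T)$, so $t$ is consistent with probability at most $1/q$. Hence $H(T|A,Y,S)\le\psi(\alpha+k/q)$. Now apply \eqref{eq:line}.
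\end{proof}

Every law in the definition of $C_{\rm cc}$ has $(A,X)-T-S$ and $I(A;U)\ge I(A;T)$. Thus, for any source with the given core, the line channel has
\begin{equation}
C_{\rm cc}\le\log q+r-H(T|S)+\psi(k/q).\label{eq:ccline}
\end{equation}

\section{Lower Bound in Theorem~\ref{thm:cc}}\label{app:cc}
\subsection{Construction}
Fix $\epsilon>0$. By Lemma~\ref{lem:Lambda} and continuity, some strictly positive $P_{V|TS_0}$ attains \eqref{eq:Lambda} within $\epsilon$. Put $P^*=P_{V|T}$.

For a kernel $P$ from $\mathcal T$ to $\mathcal V$, let $F(P)$ be the value of $I(T;V|S)$ under $P_{TS}(t,s)P(v|t)$. The function $F$ is convex, and it is differentiable at the strictly positive kernel $P^*$. Set
\[
d(t,v)=d_0-\frac1{P_T(t)}\frac{\partial F}{\partial P(v|t)}(P^*),
\]
with a constant $d_0$ that makes $d\ge0$. The tangent inequality gives, for every kernel $P$,
\begin{equation}
F(P)+\E_Pd\ge F(P^*)+\E_{P^*}d.\label{eq:tangent}
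\end{equation}

Let $N_{t,v}=\lceil q2^{d(t,v)}\rceil$. The source is $U=(T,M,(M_v)_{v\in\mathcal V})$. Given $T=t$, its other components are independent and uniform, with $M\in\mathbb F_q$ and $M_v\in[1:N_{t,v}]$. A reconstruction is a triple $(\ell,v,(\hat m_t)_{t\in\mathcal T})$, where $\ell$ is a line and $\hat m_t\in[1:N_{t,v}]$. It is correct if
\[
\ell(T)=M\quad\text{and}\quad\hat m_T=M_v.
\]
Use the line channel with
\begin{equation}
r=I(T;V|S)+\E\log N_{T,V},\label{eq:r}
\end{equation}
evaluated under the chosen kernel $P_{V|TS_0}$.

\subsection{Achievability}
Let $A=X_0$ be independent of $U$ with entropy $r$, and send $(\tau,\xi)=(T,M)$. The right side of \eqref{eq:fb} is then $r$.

The echo contains $S_0$, so the encoder can draw $V$ from $P_{V|TS_0}$. Put $\hat M_T=M_V$. For $t\ne T$, draw $\hat M_t$ independently and uniformly from $[1:N_{t,V}]$. Let $\widetilde V=(V,(\hat M_t)_t)$. The reconstruction $(L,\widetilde V)$ is always correct, and
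\begin{align*}
H(\widetilde V|A,Y,S)&\le H(V|S)+\E\sum_t\log N_{t,V},\\
H(\widetilde V|U,X,Z,A,Y,S)&=H(V|T,S)+\E\sum_{t\ne T}\log N_{t,V}.
\end{align*}
The difference is at most $r$. Hence \eqref{eq:fb} holds and the system is achievable.

\subsection{The Wyner--Ziv Rate}
Suppose $Q-U-S$ and $\phi(Q,S)$ is correct almost surely. For each value $(a,t)$ of $(Q,T)$ of positive probability, let $\mathcal V(a,t)$ be the set of $v$-components of $\phi(a,s)$ over all $s$ with $P_{S|T}(s|t)>0$.

Since $(Q,U)-T-S$, each such $s$ can occur with each $u$ that is possible given $(a,t)$. Therefore $(a,t)$ determines $M$ and every $M_v$ with $v\in\mathcal V(a,t)$. Let $V^\circ$ be the first element of $\mathcal V(Q,T)$ in a fixed order, and let $\theta=\Pr\{|\mathcal V(Q,T)|>1\}$. As $N_{t,v}\ge q2^{d(t,v)}\ge q$,
\[
I(U;Q|T)\ge(2+\theta)\log q+\E d(T,V^\circ).
\]
On the event $|\mathcal V(Q,T)|=1$, the variable $V^\circ$ is the $v$-component of $\phi(Q,S)$. Thus $H(V^\circ|Q,S)\le H_b(\theta)+\theta\log|\mathcal V|$, and
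\[
I(T;Q|S)\ge I(T;V^\circ|S)-H_b(\theta)-\theta\log|\mathcal V|.
\]
The left sides of these two displays add up to $I(U;Q|S)$. Also $V^\circ-T-S$, so $I(T;V^\circ|S)=F(P_{V^\circ|T})$. Apply \eqref{eq:tangent} and the inequality $H_b(\theta)-\theta\log z\le\log(1+1/z)$ with $z=q/|\mathcal V|$. This gives
\[
R_{U|S}(0)\ge2\log q+F(P^*)+\E_{P^*}d-\log(1+|\mathcal V|/q).
\]
By \eqref{eq:ccline} and \eqref{eq:r}, as $q\to\infty$,
\[
C_{\rm cc}\le2\log q+I(T;V|S)+\E_{P^*}d-H(T|S)+o(1).
\]
Since $F(P^*)=I(T;V'|S)$, subtraction yields
\[
G_{\rm cc}\ge H(T|S)+\Lambda-\epsilon-o(1).
\]
Let $q\to\infty$ and then $\epsilon\downarrow0$.

\subsection{A Prescribed Source}
For a given $P_{US}$, use Hamming distortion and the channel $Y=X=(\tau,X_0)$, with a pipe of rate $r=H(U|T)$. Take $\tau=T$, take $A=X_0$ independent of $U$ with entropy $r$, and take $\widetilde V=U$. Both sides of \eqref{eq:fb} equal $r$, so the system is achievable.

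Every feasible law has $\tau=T$, and hence
\[
I(A;Y,S)-I(A;U)\le I(A;Y|U,S)\le H(X_0)\le r.
\]
Since $R_{U|S}(0)=H(U|S)=H(T|S)+r$, we get $G_{\rm cc}\ge H(T|S)$.

\section{Lower Bounds in Theorem~\ref{thm:three}}\label{app:three}
In this appendix, $o(\cdot)$ refers to $n\to\infty$ with the system fixed.

\subsection{A Distortion Measure of Large Girth}
Consider the bipartite graph that joins a point $(t,m)\in\mathcal T\times\mathbb F_q$ to each line $\ell$ with $\ell(t)=m$. Its edges are indexed by the pairs $(t,\ell)$. We use the standard construction of a covering graph of large girth.

Put $g=2^q$. Free groups are residually finite. Hence the free group on the edges has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $4g$ is trivial. Let $\sigma_{t,\ell}\in\Gamma$ be the image of the edge $(t,\ell)$. For $j,v\in\Gamma$, join the \emph{source vertex} $(t,m,j)$ to the \emph{reconstruction vertex} $(\ell,v)$ if
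\[
\ell(t)=m\quad\text{and}\quad v=j\sigma_{t,\ell}.
\]
This graph has three properties.
\begin{enumerate}
\item[(G1)] Every source vertex has $q$ neighbors.
\item[(G2)] Every reconstruction vertex has exactly one neighbor for each value of $t$.
\item[(G3)] There is no cycle of length at most $4g$.
\end{enumerate}
For (G3), note that a cycle projects to a closed walk without backtracking. Its word is reduced and nonempty, and is trivial in $\Gamma$.

The source is $U=(T,M,M_1)$, where $(M,M_1)$ is uniform on $\mathbb F_q\times\Gamma$ and independent of $(T,S)$. A reconstruction vertex is correct if it is adjacent to $U$. Use the line channel with $r=\log|\Gamma|$.

This system is achievable. At time $i$, send the point $(T_i,M_i)$. Read $L_i$ from the echo, and put $M_{1,i}\sigma_{T_i,L_i}$ on the pipe at time $i+1$. Every reconstruction except the last is then correct.

Now take any code sequence that meets the budgets with a link of rate $R$, and put $O=(W_0,Y^n,S^n)$. By (G2) and Fano's inequality,
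\begin{equation}
H(U^n|O,T^n)=o(n).\label{eq:fano}
\end{equation}
The bound $I(U^n;Y^n|S^n)\le\sum_iI(X_i;Y_i|S_i)$ holds with feedback \cite[App.~F]{pengwu}. With \eqref{eq:line}, it gives
\[
nH(U|S)-H(U^n|O)\le nR+n\log(q|\Gamma|).
\]
Since $H(U|S)=H(T|S)+\log(q|\Gamma|)$, we obtain
\begin{equation}
R\ge H(T|S)-\tfrac1nH(T^n|O)-o(1).\label{eq:pay}
\end{equation}
It remains to show that modular and open-loop codes disclose $T^n$.

\subsection{Modular Codes}
Given $(W,S^n)$, the inputs are generated using only channel noise that is independent of $U^n$. Thus $U^n-(W,S^n)-X^n$, and Lemma~\ref{lem:force} gives
\[
H(T^n|W,S^n)=H(T^n|W,S^n,X^n)\le H(T^n|\tau^n)=o(n).
\]
If $W$ is recovered from $O$ with error probability $p_n\to0$, then
\[
H(T^n|O)\le1+p_nn\log k+H(T^n|W,S^n)=o(n).
\]
By \eqref{eq:pay}, $G_{\rm mod}\ge H(T|S)$.

\subsection{Open-Loop Codes}
Put $\Omega=(W_0,X_0^n)$. It is a function of $U^n$ and also a function of $O$. Since $(U^n,\Omega)-T^n-S^n$, \eqref{eq:fano} gives
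\begin{align}
H(U^n|\Omega)&\le H(T^n)+I(U^n;L^n|\Omega,T^n,S^n)+o(n)\nonumber\\
&\le n\log(kq)+o(n).\label{eq:small}
\end{align}
Here we used $H(L^n)\le2n\log q$ and $H(L^n|U^n,S^n)=n\log q$.

Let $\bar U^n$ be a conditionally independent copy of $U^n$ given $O$. Bars also mark its statistic and the inputs that the encoder assigns to it. Put
\[
\delta=\frac1n\sum_i\Pr\{T_i\ne\bar T_i\}.
\]
We bound $H(\bar U^n|U^n)$ from both sides.

\emph{Lower bound.} The slopes $\beta^n$ are uniform and independent of $U^n$. Almost surely, $L_i$ passes through both $(\tau_i,\xi_i)$ and $(\bar\tau_i,\bar\xi_i)$. So $(U^n,\bar U^n)$ determines $\beta_i$ whenever $\tau_i\ne\bar\tau_i$. By Lemma~\ref{lem:force}, the expected number of such positions is at least $n\delta-o(n)$. Therefore
\begin{equation}
H(\bar U^n|U^n)\ge I(\beta^n;\bar U^n|U^n)\ge n\delta\log q-o(n).\label{eq:low}
\end{equation}

\emph{Upper bound.} Put $C_i=(\Omega,U^{i-1},\bar U^{i-1})$. Let $\mathcal K_i$ be the set of source vertices $u$ with
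\[
\max\{\Pr(U_i=u|C_i),\Pr(\bar U_i=u|C_i)\}\ge1/g.
\]
Then $|\mathcal K_i|\le2g$. Markov's inequality for the conditional self-information gives $\Pr\{U_i\notin\mathcal K_i\}\le H(U_i|C_i)/\log g$. Also $\sum_iH(U_i|C_i)\le H(U^n|\Omega)$, and the same statements hold for $\bar U_i$. By \eqref{eq:small} and $\log g=q$,
\begin{equation}
\sum_i\Pr\bigl\{\{U_i,\bar U_i\}\not\subseteq\mathcal K_i\bigr\}\le\frac{2n\log(kq)}q+o(n).\label{eq:heavy}
\end{equation}

By (G3), the subgraph induced by $\mathcal K_i$ and all reconstruction vertices is a forest. Root each of its trees by a fixed rule that depends only on the set $\mathcal K_i$. Distinguish four cases at position $i$.
\begin{enumerate}
\item One of $U_i,\bar U_i$ is not adjacent to $\hat U_i$. The expected number of such positions is $o(n)$.
\item Both are adjacent to $\hat U_i$, and $T_i=\bar T_i$. Then $\bar U_i=U_i$ by (G2).
\item Both are adjacent to $\hat U_i$ and lie in $\mathcal K_i$, $T_i\ne\bar T_i$, and $\hat U_i$ is the parent of $U_i$. Then $(C_i,U_i)$ determines $\hat U_i$, so $(C_i,U_i,\bar T_i)$ determines $\bar U_i$.
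\item None of the above holds. By (G1) and (G2), $\bar U_i$ has at most $q$ possible values given $(U_i,\bar T_i)$.
\end{enumerate}

Let $\mathcal E_i$ be the event that both vertices are adjacent to $\hat U_i$ and lie in $\mathcal K_i$, and $T_i\ne\bar T_i$. On $\mathcal E_i$, at most one of them is the parent of $\hat U_i$, so $\hat U_i$ is the parent of at least one. Exchanging $U^n$ and $\bar U^n$ preserves the joint law and leaves $\hat U_i$, $\mathcal K_i$, and $\mathcal E_i$ unchanged. Hence case~3 has at least half the probability of $\mathcal E_i$. By \eqref{eq:heavy}, the expected number of positions in case~4 is therefore at most
\[
\frac{n\delta}2+\frac{2n\log(kq)}q+o(n).
\]
Specifying the case and $\bar T_i$ takes at most $\log(4k)$ bits. Consequently,
\begin{align*}
&H(\bar U^n|U^n)\le\sum_iH(\bar U_i|C_i,U_i)\\
&\quad\le n\log(4k)+n\Bigl(\frac\delta2+\frac{2\log(kq)}q\Bigr)\log q+o(n).
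\end{align*}

Comparison with \eqref{eq:low} yields
\[
\limsup_{n\to\infty}\delta\le\delta_q:=\frac{2\log(4k)}{\log q}+\frac{4\log(kq)}q.
\]
Finally, $H(T_i|O)=H(T_i|O,\bar T_i)\le H(T_i|\bar T_i)$, so $H(T^n|O)\le n\psi(\delta)$. By \eqref{eq:pay},
\[
G_{\rm ol}\ge H(T|S)-\psi(\delta_q).
\]
Letting $q\to\infty$ proves $\Pi_{\rm ol}\ge H(T|S)$.

\subsection{Looseness of the Converse}
Let $U=(T,M)$, with $M$ uniform on $\mathbb F_q$ and independent of $(T,S)$. Use Hamming distortion on $M$ and the line channel with $r=0$. Take $\tau=T$, take $\xi$ uniform and independent of $U$, and take $\overline V=M$. Both left sides in \eqref{eq:out} are at most $\log q$, and $I(X;Y|U,S)=\log q$. So \eqref{eq:out} holds.

Now consider any code sequence that meets the budgets with link rate $R$. We follow the Gel'fand--Pinsker converse, which remains valid with feedback \cite{merhavweissman}. Put $A_i=(M^n,Y^{i-1},S^{i-1},T_{i+1}^n)$. Fano's inequality, the Csisz\'ar sum identity, and the independence of $T_i$ and $(M^n,T_{i+1}^n)$ give
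\begin{align*}
n\log q-nR-o(n)&\le I(M^n;Y^n,S^n)\\
&\le\sum_i[I(A_i;Y_i,S_i)-I(A_i;T_i)].
\end{align*}
The pair $(A_i,X_i)$ is a function of $U^n$ and of channel variables before time $i$. Hence $(A_i,X_i)-T_i-S_i$, and $\beta_i$ is independent of these variables. Apply Lemma~\ref{lem:line} to each term with $\alpha=\Pr\{\tau_i\ne T_i\}$. By Lemma~\ref{lem:force} and the concavity of $\psi$,
\[
R\ge H(T|S)-\psi(k/q).
\]
Letting $q\to\infty$ proves $\Pi_{\rm out}\ge H(T|S)$.

\section{Lower Bound in Theorem~\ref{thm:fb}}\label{app:fb}
\subsection{Construction}
All strings have digits in $[1:q]$. Put $\nu_+(t)=t$ and $\nu_-(t)=k+1-t$.

The source is $U=(T,J,M)$. The sign $J\in\{+,-\}$ is uniform and independent of $(T,S)$. Given $(T,J,S)$, the payload $M$ is a uniform string of length $2\nu_J(T)$. A reconstruction consists of a sign and a string of length $2k$. It is correct if the sign is $J$ and the string has $M$ as a prefix.

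The input is $(\tau,X^+,X^-,X_0)$, where the string $X^\pm$ has length $\nu_\pm(\tau)$. The output is $(Y^+,Y^-,X_0)$, where $Y^\pm$ is $X^\pm$ extended to length $k$ by independent uniform digits. For a fixed $\epsilon>0$, the pipe has rate
\[
r=1+H(T|S)-\tfrac12H(T|S,S')+\epsilon.
\]
There are always $k-1$ padding digits, so every feasible law satisfies
\begin{equation}
\begin{aligned}
H(U|S)&=1+H(T|S)+(k+1)\log q,\\
I(X;Y|S)&\le r+(k+1)\log q.
\end{aligned}\label{eq:pad}
\end{equation}

\subsection{Every Single-Letter Scheme Discloses $T$}
Take any law and reconstruction allowed in \eqref{eq:fb}. Write $X$ as a function of $(A,U,\Theta)$ with $\Theta$ independent of $(A,U)$. Adjoin $\Theta$ to $A$, and keep the kernel of $\widetilde V$. This does not increase the left side of \eqref{eq:fb} or decrease its right side. We may therefore assume $X=f(A,U)$.

The left side minus the right side is at least
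\begin{align}
&I(U;\widetilde V|A,Y,S)+I(A;U)-I(A;Y,S)\nonumber\\
&\quad=I(U;A,\widetilde V,Y,S)-I(A,U;Y,S)\nonumber\\
&\quad\ge H(U|S)-I(X;Y|S)-H(U|A,\widetilde V,Y,S).\label{eq:gap}
\end{align}

The reconstruction is correct almost surely. For each $t$, it specifies one candidate $u_t$, consisting of $t$, the sign $J$, and the prefix of length $2\nu_J(t)$. We have $u_T=U$. Call $t$ consistent if $f(A,u_t)$ has label $t$ and its two strings are prefixes of $Y^+$ and $Y^-$. By Lemma~\ref{lem:force}, $T$ is consistent.

Suppose $\nu_J(t)<\nu_J(T)$. Then $u_t$ is a function of $U$, so $f(A,u_t)$ is a function of $(A,U)$. Also $\nu_{-J}(t)>\nu_{-J}(T)$, so consistency of $t$ prescribes a padding digit of $Y^{-J}$. That digit is uniform given $(A,U)$. Thus $t$ is consistent with probability at most $1/q$.

It follows that the consistent $t$ with the smallest $\nu_J(t)$ equals $T$ with probability at least $1-k/q$. Since $T$ and the reconstruction determine $U$, we get $H(U|A,\widetilde V,Y,S)\le\psi(k/q)$. By \eqref{eq:pad} and \eqref{eq:gap},
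\begin{equation}
G_{\rm fb}\ge\tfrac12H(T|S,S')-\epsilon-\psi(k/q).\label{eq:fbgap}
\end{equation}

\subsection{Achievability by Pairing}
Treat $m$ letters as one letter of a new system, with averaged distortions and cost. A code for this system is also a code for the original one.

Given $(T^m,J^m)$, let $\mu$ be uniform among the maximum matchings that pair positions with equal $T$ and opposite signs. Let $n_t$ be the number of pairs with common value $t$. By the law of large numbers, $n_t/m\to P_T(t)/2$ in probability. The expected number of unmatched positions is $o(m)$.

Use the label $\tau_i=T_i$ everywhere, and send arbitrary strings at unmatched positions. Consider a pair $(i,j)$ with $J_i=+$ and $J_j=-$. Send the odd-numbered digits of $M_i$ as $X_i^+$ and the even-numbered digits as $X_j^+$. Split $M_j$ between $X_i^-$ and $X_j^-$ in the same way. The lengths fit because $T_i=T_j$.

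Interleaving $Y_i^+$ and $Y_j^+$ gives a string with prefix $M_i$. Interleaving $Y_i^-$ and $Y_j^-$ gives a string with prefix $M_j$. A receiver that knows $A_0=(J^m,\mu)$ therefore has distortion $o(1)$ as $m\to\infty$.

Apply \eqref{eq:fb} to the $m$-letter system with constant $\widetilde V$ and $A=(A_0,X_0^m)$. Here $X_0^m$ is i.i.d., is independent of $(U^m,A_0)$, and has entropy $mr$. The left side is zero, and the right side is at least
\begin{align}
&mr-I(A_0;U^m|S^m)\nonumber\\
&\quad=mr-m[1+H(T|S)]+H(T^m|A_0,S^m).\label{eq:margin}
\end{align}
Since $A_0-T^m-S^m$,
\[
H(T^m|A_0,S^m)=H(T^m|A_0)+mH(S|T)-H(S^m|A_0).
\]

We bound the two conditional entropies on the right. The number of maximum matchings depends only on the joint type of $(T^m,J^m)$. Hence, given $A_0$, the unmatched values of $T$, and the counts $(n_t)$, all assignments of values to the pairs with those counts are equally likely. Therefore
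\[
H(T^m|A_0)\ge\E\log\frac{(\sum_tn_t)!}{\prod_tn_t!}=\frac m2H(T)-o(m).
\]
Next, bound $H(S^m|A_0)$ by the cross-entropy against the product of $P_{SS'}$ over the pairs and $P_S$ over the unmatched positions. This gives
\begin{align*}
H(S^m|A_0)&\le\sum_t\E[n_t]\,\E[-\log P_{SS'}(S,S')|T=t]+o(m)\\
&=\frac m2H(S,S')+o(m).
\end{align*}
As $H(T)+2H(S|T)-H(S,S')=H(T|S,S')$, we conclude that
\[
H(T^m|A_0,S^m)\ge\frac m2H(T|S,S')-o(m).
\]
Thus \eqref{eq:margin} is at least $m\epsilon-o(m)$, which is positive for large $m$. Arbitrarily small source distortion is achievable at the given sensing and cost budgets. By closedness, so is $D_u=0$.

The system is therefore achievable for every $q$ and $\epsilon$. Letting $q\to\infty$ and $\epsilon\downarrow0$ in \eqref{eq:fbgap} completes the proof.

\end{document}
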